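# A One-Page Proof That Spectral-GD Finds Low Neural Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that Spectral-GD trains a wide two-layer ReLU network to any prescribed loss, with the step length and iteration budget $T$ of *Provably Finding Low Neural Loss via Spectral-GD*. The proof consists of three applications of Markov's inequality, one comparison of update directions and one induction. It lowers the sufficient width from order $n^5$ to $n^4$. At the original width it covers every time from $T$ to $4\sqrt n\,T$. The original theorem is printed "for all $t\ge T$" but proved only at $t=T$. A separate counterexample shows that the unbounded range is false, so the guarantee needs a finite horizon.

## 1 Introduction

Spectral-GD is the Muon optimizer (Jordan et al., 2024) with full batches, exact orthogonalization and no momentum. If the loss gradient has compact SVD $G_t=U\Sigma V^\top$, the update is

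$$W_{t+1}=W_t-\eta\,\mathrm{Polar}(G_t),\qquad \mathrm{Polar}(G_t)=UV^\top,\qquad \mathrm{Polar}(0)=0. \tag{1}$$

**Existing theory.** Anonymous (2026), called *the source* below, proves a training guarantee for (1) on shallow ReLU networks. Roy & Chakraborty (2026) prove a hitting-time guarantee that allows momentum and Newton–Schulz steps. Both require width of order $n^5$. Both confine the iterates to a Frobenius ball by a rank bound, and then control the tangent kernel and a linearization remainder throughout that ball.

**The neural tangent kernel regime.** The three quantities we estimate at initialization are those of Du et al. (2018) and the source. Averaging the Jacobian along a step, and counting activation changes under spectral-norm perturbations, are ideas from Oymak & Soltanolkotabi (2018; 2019). The variational description of the polar factor is standard (Bernstein & Newhouse, 2024). Recursion (7) below also appears in the source. Our contribution is a shorter route to it and from it.

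**Theorem (Informal).** *Width of order $k^2n^4/(\lambda_0^4\delta^3)$ keeps the loss below $\varepsilon$ from time $T$ to time $kT$, with probability at least $1-\delta$. The source's width condition does not keep it there forever.*

**Comparison with earlier proofs.** Four parts of the earlier argument disappear.

- Distances are measured in the spectral norm, so no rank bound is needed. This also saves a factor of $n$.
- The polar step is compared with a direction built from the initial Jacobian, so the kernel is needed only at time zero. A variance bound suffices there.
- Averaged gates describe a step exactly, so there is no remainder lemma.
- One induction replaces the hitting-time argument and the separate case analysis after the hit.

**Organization.** Section 2 gives the setting and Section 3 the results. Section 4 proves the guarantee from one lemma, whose short proof is Appendix A. Appendix B contains the counterexample, which the guarantee does not use.

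## 2 Mathematical Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Adjoints refer to the Euclidean and Frobenius inner products.

**Model and loss.** The data $(x_i,y_i)_{i\le n}$ are fixed, with $x_i\in\mathbb R^d$, $\|x_i\|=1$ and $|y_i|\le B$. For $W=(w_1,\dots,w_m)$ and $\sigma(z)=\max\{z,0\}$, put

$$u_i(W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x_i),\qquad L(W)=\tfrac12\|y-u(W)\|^2,\qquad e_t=y-u(W_t).$$

Only $W$ is trained, with the convention $\sigma'(0)=1$.

### 2.1 NTK Definitions

The *gate matrix* is $S(W)_{ir}=\mathbf 1\{w_r^\top x_i\ge0\}$, and $S_t=S(W_t)$. For any real $n\times m$ matrix $S$, define a linear map on matrices $P=(p_1,\dots,p_m)\in\mathbb R^{d\times m}$ by

$$(J_SP)_i=\frac1{\sqrt m}\sum_r a_rS_{ir}\,x_i^\top p_r .$$

Then $G_t=-J_{S_t}^*e_t$. The infinite-width kernel is

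$$H^\infty_{ij}=x_i^\top x_j\;\mathbb P_{w\sim\mathcal N(0,I)}(w^\top x_i\ge0,\ w^\top x_j\ge0).$$

### 2.2 Assumptions

**Assumption 1.** The variables $a_r\sim\mathrm{Unif}\{\pm\alpha\}$ and $w_r(0)\sim\mathcal N(0,I_d)$ are all independent, and $\alpha>0$.

**Assumption 2.** $\lambda_0:=\lambda_{\min}(H^\infty)>0$.

Since $H^\infty_{ii}=1/2$, we have $\lambda_0\le1/2$.

## 3 Main Result: Finite-Budget Accuracy

For $\varepsilon>0$ and $\delta\in(0,1)$, the source's parameters are

$$R=\sqrt{\frac{3n(B^2+\alpha^2/2)}{\delta}},\qquad \eta=\min\Big\{\frac{\sqrt{2\lambda_0\varepsilon}}{2n\alpha},\frac{R}{\alpha\sqrt{\lambda_0}}\Big\},\qquad T=\Big\lceil\frac{4R}{\alpha\sqrt{\lambda_0}\,\eta}\Big\rceil. \tag{2}$$

**Theorem 3.1 (Training guarantee).** *Under Assumptions 1 and 2, let $k\ge1$ and*

$$m\ge 6\cdot10^9\,k^2\,\frac{n^4(B^2+\alpha^2/2)}{\alpha^2\delta^3\lambda_0^4}. \tag{3}$$

*With probability at least $1-\delta$, the iterates (1) satisfy $L(W_t)\le\varepsilon$ for all $T\le t\le kT$.*

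The source assumes

$$m\ge\max\Big\{\frac{8n^2}{\lambda_0^2}\log\frac{6n^2}\delta,\ \ C\,\frac{n^5(B^2+\alpha^2/2)}{\alpha^2\delta^3\lambda_0^4}\Big\}, \tag{4}$$

where $C=362387865600/\pi>10^{11}$ by its equation (45). This implies (3) with $k=4\sqrt n$.

The source's proof confines the iterates only up to time $T$, and it ends with $L(W_T)\le\varepsilon$. Theorem 3.1 therefore contains everything that proof establishes. It omits the printed claim for unbounded $t$, which is false for every value of $C$.

**Theorem 3.2 (A horizon is necessary).** *For every $C>0$ and $\delta\in(0,1)$ there are data satisfying Assumption 2, a label bound $B$, a target $\varepsilon\in(0,1)$ and a time $t_*$ with the following property. Take $\alpha=m^{-1/2}$ and the parameters (2). Then (4) holds and $t_*\ge T$ for all large $m$, but $\mathbb P(L(W_{t_*})>1)\to1$ as $m\to\infty$.*

## 4 Intermediate Lemma

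Dividing $a_r$, $y$, $B$ and $\sqrt\varepsilon$ by $\alpha$ leaves $\eta$, $T$, condition (3) and the iterates unchanged. We therefore take $\alpha=1$ in this section and in Appendix A.

**Lemma 4.1 (Initialization).** *Let $\rho=5kR/\sqrt{\lambda_0}$. Under (3), with probability at least $1-\delta$:*

*(a) $\|e_0\|\le R$;*

*(b) $\|J_{S_0}^*e\|_F\ge0.8\sqrt{\lambda_0}\,\|e\|$ for all $e\in\mathbb R^n$;*

*(c) $\|S(W)-S_0\|_F\le0.1\sqrt{m\lambda_0}$ whenever $\|W-W_0\|_2\le\rho$.*

### 4.1 Proof of the finite-budget guarantee

Assume (a)–(c). If $\|P\|_2\le1$, then $\|P^\top x_i\|\le1$. Cauchy–Schwarz in each coordinate therefore gives

$$\|J_SP\|\le\|S\|_F/\sqrt m\qquad\text{for every real }S. \tag{5}$$

**Step 1: An exact formula.** Fix $t$ with $t+1\le kT$, and let $P=\mathrm{Polar}(J_{S_t}^*e_t)$. Integrating $\sigma'$ along the step gives

$$e_{t+1}=e_t-\eta J_{\bar S}P,\qquad \bar S=\int_0^1S(W_t+s\eta P)\,ds. \tag{6}$$

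Each step has spectral norm at most $\eta$, and $kT\eta\le k(4R/\sqrt{\lambda_0}+\eta)\le\rho$. By (c), both $S_t$ and $\bar S$ lie within Frobenius distance $0.1\sqrt{m\lambda_0}$ of $S_0$.

**Step 2: A comparison.** Write $J_{S_t}^*e_t=\sum_j\sigma_jU_jV_j^\top$. For $\|Q\|_2\le1$ we have $\langle e_t,J_{S_t}Q\rangle=\sum_j\sigma_jU_j^\top QV_j\le\sum_j\sigma_j$, with equality at $Q=P$. Take $Q=J_{S_0}^*e_t/\|J_{S_0}^*e_t\|_F$, or $Q=0$ if $e_t=0$. Using (5), this optimality of $P$, (5) again, and (b), we get

$$\begin{aligned}
\langle e_t,J_{\bar S}P\rangle&\ge\langle e_t,J_{S_t}P\rangle-0.2\sqrt{\lambda_0}\|e_t\|\\
&\ge\langle e_t,J_{S_t}Q\rangle-0.2\sqrt{\lambda_0}\|e_t\|\\
&\ge\langle e_t,J_{S_0}Q\rangle-0.3\sqrt{\lambda_0}\|e_t\|\ \ge\ 0.5\sqrt{\lambda_0}\|e_t\|.
\end{aligned}$$

Also $\|J_{\bar S}P\|^2\le n$ by (5). Squaring (6) gives

$$\|e_{t+1}\|^2\le\|e_t\|^2-\eta\sqrt{\lambda_0}\,\|e_t\|+n\eta^2. \tag{7}$$

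**Step 3: An induction.** Put $c=\eta\sqrt{\lambda_0}/4$ and $b_t=\max\{\sqrt{2\varepsilon},R-ct\}$. The choice of $\eta$ gives $n\eta^2\le2cb_t$ and $4c\le b_t$. By (a), $\|e_0\|\le b_0$. If $\|e_t\|\le b_t$, then

$$\|e_{t+1}\|^2\le\|e_t\|(\|e_t\|-4c)+2cb_t\le b_t(b_t-4c)+2cb_t\le(b_t-c)^2\le b_{t+1}^2 .$$

So $\|e_t\|\le b_t$ for all $t\le kT$. Since $cT\ge R$, we have $b_t=\sqrt{2\varepsilon}$ for $t\ge T$. ∎

## 5 Conclusion

The guarantee rests on two facts: few gates change in a spectral-norm ball, and the polar step is at least as good as the direction supplied by the initial Jacobian. The horizon can be made as long as desired by widening the network, but it cannot be dropped from the source's statement. Our counterexample uses that statement's freedom to choose $\alpha$. It does not decide whether an all-time guarantee holds when $\alpha=1$ and $\varepsilon<1$.

## A Proof of the Intermediate Lemma

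Each part uses Markov's inequality once, with failure probability at most $\delta/3$.

**(a)** The signs $a_r$ are independent and centered, so $\mathbb E\|e_0\|^2=\|y\|^2+n/2\le\delta R^2/3$.

**(b)** Each entry of $H_0=J_{S_0}J_{S_0}^*$ averages $m$ independent variables in $[-1,1]$, and $\mathbb EH_0=H^\infty$. Hence $\mathbb E\|H_0-H^\infty\|_F^2\le n^2/m\le(\delta/3)(\lambda_0/3)^2$. Outside the failure event, $\lambda_{\min}(H_0)\ge2\lambda_0/3\ge0.8^2\lambda_0$.

**(c)** Let $\tau=\delta\lambda_0/(600n)$, and let $Z$ count the pairs $(i,r)$ with $|w_r(0)^\top x_i|\le\tau$. The Gaussian density is below $1/2$, so $\mathbb EZ\le nm\tau$. Outside the failure event, $Z\le m\lambda_0/200$.

Any other gate can change only if its preactivation moves by more than $\tau$. Since $\|(W-W_0)^\top x_i\|\le\rho$, at most $\rho^2/\tau^2$ preactivations do so for each $i$. By (3),

$$\|S(W)-S_0\|_F^2\le Z+\frac{n\rho^2}{\tau^2}=Z+2.7\cdot10^7\,\frac{k^2n^4(B^2+1/2)}{\delta^3\lambda_0^3}\le\frac{m\lambda_0}{100}.\qquad∎$$

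## B Why the Horizon Must Be Finite

This appendix proves Theorem 3.2, with notation local to it. The data consist of *drivers* and 54 *targets*. The drivers oscillate and slowly rearrange the weights, while the target residuals stay tiny. Afterwards the targets act on only a rare set of neurons, which follow a cycle that raises the loss.

Karimireddy et al. (2019) showed that sign descent can fail on piecewise-linear functions, and Parshakova et al. (2026) transferred this failure to Muon. Here such a failure has to be reached from Gaussian initialization. Infinite-width polar dynamics are also studied by Kumar (2026).

### B.1 Infinite-width dynamics

Take $\alpha=m^{-1/2}$ and $\eta=h\sqrt m$. Let $(a,w)$ be the output sign and weight vector of a uniformly chosen neuron. With $I_i=\mathbf 1\{x_i^\top w\ge0\}$, update (1) becomes

$$u_i=\mathbb E[a\sigma(x_i^\top w)],\qquad \Gamma=\sum_i(y_i-u_i)I_ix_i,\qquad w\leftarrow w+ha\,\mathrm{Pol}\,\Gamma. \tag{8}$$

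Here $\mathrm{Pol}\,\Gamma=(\mathbb E\Gamma\Gamma^\top)^{-1/2}\Gamma$, with a pseudoinverse if necessary. It maximizes $\mathbb E\langle\Gamma,P\rangle$ subject to $\mathbb EPP^\top\preceq I$.

Rule (8) makes sense for any law of $(a,w)$ with finite second moments. We start it from an independent fair sign and standard Gaussian. Convergence of laws means Wasserstein-2 convergence, realized as $L^2$ convergence on a common space.

Each step is a translation on each of finitely many pieces, so $w$ always has a density. Its gates therefore converge in $L^2$ along any approximating sequence. Consequently, if $\mathbb E\Gamma\Gamma^\top$ is invertible before a fixed time, the width-$m$ empirical law at that time converges almost surely to the infinite-width law.

**Lemma B.1 (Separated scales).** *Consider a sequence $\Gamma=(X,\kappa Y,\kappa'Z)$ with $\kappa>0$ and $\kappa'/\kappa\to0$. Suppose that in $L^2$ we have $X\to X_0$, $Y\to Y_0$ and $Z$ bounded, and that the components of $(X_0,Y_0)$ are linearly independent. Let $Y_0^\perp$ be $Y_0$ minus its projection on the components of $X_0$. If $\kappa\to0$, or if $\kappa=1$ and $Y_0^\perp=Y_0$, then the first two blocks $P_1,P_2$ of $\mathrm{Pol}\,\Gamma$ converge to $\mathrm{Pol}\,X_0$ and $\mathrm{Pol}\,Y_0^\perp$.*

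*Proof.* Suppose $A=(\mathbb EFF^\top)^{1/2}\succ0$, $P_*=\mathrm{Pol}\,F$ and $\mathbb EPP^\top\preceq I$. Expanding gives

$$\mathbb E\langle P-P_*,A(P-P_*)\rangle\le2\,\mathbb E\langle F,P_*-P\rangle,$$

so asymptotic maximizers converge to $P_*$. This settles the case $\kappa=1$. It also gives $P_1\to\mathrm{Pol}\,X_0$ when $\kappa\to0$.

In that case, let $\tilde Y\to Y_0^\perp$ be $Y$ minus its projection on the components of $P_1$. Comparison with the feasible point $(P_1,\mathrm{Pol}\,\tilde Y,0)$ gives $\mathbb E\langle Y,P_2\rangle\ge\mathbb E\langle Y_0^\perp,\mathrm{Pol}\,Y_0^\perp\rangle-o(1)$. Feasibility and $\mathbb EP_1P_1^\top\to I$ force $\mathbb EP_1P_2^\top\to0$. Hence $P_2$ is an asymptotic maximizer for $Y_0^\perp$. ∎

### B.2 The data

We choose, in this order, a large integer $K$, a large integer $N$, a small $\varrho\in(0,1]$ and a small $\gamma>0$. Put $h=K^{-3}$.

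The input space is an orthogonal sum $\mathcal A\oplus\mathcal F$. Each driver is the normalization of $v_i+\gamma f_i$, where $v_i\in\mathcal A$ is a unit vector and $f_i\in\mathcal F$. The targets $x_g$ lie in $\mathcal F$. If their residual vector at time $t$ is $\gamma r_t$, then $\Gamma=(X,\gamma Y)$, where at $\gamma=0$

$$X=\sum_{\rm drivers}(y_i-u_i)I_iv_i,\qquad Y=\ell_t+\sum_gr_{t,g}I_gx_g,\qquad \ell_t=\sum_{\rm drivers}(y_i-u_i)I_if_i .$$

Following Lemma B.1, define the step at $\gamma=0$ to be $ha(\mathrm{Pol}\,X,\mathrm{Pol}\,Y^\perp)$. The *reference run* is the run with $\gamma=0$ and $r=0$, which we now solve.

The space $\mathcal A$ is an orthogonal sum of one line and several planes. The line carries two drivers $\pm v$. Each plane carries a *triangle*: three drivers at angles of $120^\circ$, with a common label and a common $f$.

Rotating one plane by $120^\circ$ preserves the law of the run and that triangle's number of active gates. This gives:

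**(O)** A triangle's block of $X$ is orthogonal in $L^2$ to every variable that depends on its plane only through these gate counts.

In particular, the blocks of $X$ are mutually orthogonal and evolve separately.

**The line.** Give $\pm v$ the labels $\pm h/4$ and a common $f$. Its block of $X$ is constant across neurons. By induction, $v^\top w(t)=v^\top w(0)+ah\mathbf 1\{t\text{ odd}\}$, and the residuals are $\pm(-1)^th/4$. Its contribution to $a\ell_t$ is $(-1)^t(h/4)s_tf$, where

$$s_t=\mathrm{sign}\big(av^\top w(0)+h\mathbf 1\{t\text{ odd}\}\big).$$

Because this block is constant, (O) gives $Y^\perp=Y-\mathbb EY$.

**A triangle.** Let $\phi(w)=\sum_{i=1}^3\sigma(v_i^\top w)$. On each of six sectors, $\nabla\phi$ is the unit bisector of that sector. The common output is $\mathbb E[a\phi]/3$, and the step is $\sqrt2ha\nabla\phi$ times the sign of the residual.

Suppose this sign is $(-1)^t$. An outward step stays in its sector and is undone by the next step. So from time 1 onward, every neuron has period two and a fixed sector. Moreover $w(2)=w(0)$, except on an event of probability $O(h)$ on which they differ by $O(h)$. The output is therefore some $\bar u=O(h^2)$ at even times $t\ge2$, and $\bar u+c$ at odd times, where $c=\sqrt2h/3$.

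Choose the label $\bar u+\theta c$, with *phase* $\theta\in\{1/3,2/3\}$. The residual is then positive at time 0, equals $\theta c$ at later even times, and equals $(\theta-1)c$ at odd times. This confirms the supposed signs.

**A twin.** A twin consists of such a triangle and a second one with the opposite label and the same $f$. Let their gate counts be $\nu_t,\nu_t'\in\{1,2\}$. The twin contributes to $a\ell_t$ the first triangle's residual times $\tau_tf$, where $\tau_t=a(\nu_t-\nu_t')$.

Changing the sign of $a$ exchanges the roles of the two triangles, so the process $(\tau_t)$ is independent of $a$. It is also symmetric, by the map $w\mapsto-w$. For $t\ge1$ it has a constant value $\tau$, equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The processes of the different twins, the process $(s_t)$, and $a$ are mutually independent.

**Coordinates of $\mathcal F$.** Let $\mu_j$ be the group of $j$-th roots of unity. Put

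$$\mathcal G=\mu_3\times\mu_3\times\mu_6\subset\mathbb C^3=\mathbb R^6,\qquad \chi(g)=g_3^3\in\{\pm1\}.$$

Then $|\mathcal G|=54$ and $\sum_g\chi(g)g=0$. The space $\mathcal F$ has four kinds of coordinates. Each coordinate has its own drivers, whose vectors $f$ lie in that coordinate.

1. There are three complex coordinates $\xi=(\xi_1,\xi_2,\xi_3)$. Each has three twins of phase $1/3$, whose vectors $f$ are the cube roots of unity.
2. There are 54 real *control* coordinates, indexed by $\mathcal G$. Each has one twin of phase $1/3$, with $f=\varrho$.
3. There are $K+54$ real *tag* coordinates, indexed by $\{1,\dots,K\}\sqcup\mathcal G$. Each has one twin of each phase, with $f=1$.
4. There is one further tag, indexed by 0. It has the line, with $f=4/h$, and a twin of phase $2/3$, with $f=3/c$.

In the reference run, $\mathbb E\ell_t=0$ and $D_t=(\mathbb E\ell_t\ell_t^\top)^{-1/2}$ is positive diagonal. The step in $\mathcal F$ is $hD_ta\ell_t$. The whole $\mathcal F$-process is thus independent of $a$, and **all target outputs vanish**.

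From time 2 onward, consecutive steps cancel in coordinates of the first two kinds. At time $2N$, the vector $\xi$ is a standard Gaussian plus $O(h)$. Its law is $\mathcal G$-invariant and does not depend on $N$.

In a tag of the third kind, an even and an odd step are proportional to $2\tau+\tau'$ and $-(\tau+2\tau')$, with the same factor. Their sum is a nonzero constant times $\zeta=\tau-\tau'\in\{0,\pm1,\pm2\}$.

In tag 0, the two steps are $h(s_0+2\tau)/\sqrt3$ and $-h(s_1+\tau)/\sqrt{3/2}$. Their sum is a nonzero constant times

$$\zeta_0=\frac{\sqrt2(s_1+\tau)-(s_0+2\tau)}{\sqrt2+1}.$$

This is rational only if $s_0+s_1+3\tau=0$. Since $s_0\le s_1$, that means $(s_0,s_1,\tau)=(-1,1,0)$, an event of positive probability on which $\zeta_0=1$.

**Marked neurons.** Define the linear form

$$V=\zeta_0+2\sum_{j=1}^K(\zeta_j-2\zeta_0)+\sum_{g\in\mathcal G}(\zeta_g-2\zeta_0).$$

It vanishes exactly when $\zeta_0=1$, one $\zeta_g$ equals 1, and all the remaining $\zeta$'s equal 2. Call such a neuron *marked, of class $g$*. Put

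$$\omega=\mathbb P(V=0)\in(0,16^{-K}],\qquad U=2h/\sqrt\omega,\qquad M=\lceil1/\omega\rceil .$$

**The targets.** Let $(c_1,c_2,c_3)=(2,-2,-4)$, and define $\beta^*:\mathcal G\to\mathbb R$ as follows. It equals $-1$ at $(1,1,1)$. It equals $c_j/2$ at the four elements of $\mu_3^3$ whose only entry equal to 1 is the $j$-th. It equals $-4M$ elsewhere. Set

$$\beta_i=\Lambda V+U\sum_g(2\zeta_0-\zeta_g)\,\beta^*(g^{-1}i),\qquad i\in\mathcal G.$$

A marked neuron of class $g$ has $\beta_i=U\beta^*(g^{-1}i)$. The $\zeta$'s take finitely many values. We can therefore fix $\Lambda$ so large that, on unmarked neurons, every $\beta_i$ has the sign of $V$ and modulus above $U$.

Each $\beta_g$ is linear in the $\zeta$'s. So there is a vector $b_g$, independent of $N$, whose inner product with the tags at time $2N$ is $N\beta_g+O(1)$ in $L^2$. Let $x_g$ be the normalization of

$$\tilde x_g=(g,\ \mathbf e_g/N,\ b_g/N),$$

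written in complex, control and tag coordinates, where $\mathbf e_g$ is a standard basis vector. In the reference run, as $N\to\infty$,

$$\tilde x_g^\top w(2N)\to\langle g,\xi\rangle+\beta_g\ \text{ in }L^2,\qquad \|\tilde x_g\|\to\sqrt3. \tag{9}$$

There are $n=O(K)$ inputs in total.

### B.3 A cycle that raises the loss

Let $\Psi=\sum_g\chi(g)\sigma(\langle g,\xi\rangle+\beta_g)$. Start from the independent variables $a,\xi,\beta$ in (9) and restart the clock. Keep $\beta$ fixed and iterate

$$\xi_j\leftarrow\xi_j\pm\sqrt2\,ha\,\frac{\nabla_{\xi_j}\Psi}{\|\nabla_{\xi_j}\Psi\|_{L^2}},\qquad j=1,2,3, \tag{10}$$

with sign $+$ at the first step and $-$ afterwards. The maps

$$(a,\xi,\beta)\mapsto\big(\chi(g)a,\ g\xi,\ (\beta_{g^{-1}i})_i\big),\qquad g\in\mathcal G, \tag{11}$$

preserve the initial law, commute with (10), and leave $a\Psi$ unchanged.

**Lemma B.2.** *For large $K$, the first $M$ steps of (10) are well defined, and $\mathbb E[a\Psi]\ge\omega Ut/10$ at each time $1\le t\le M$.*

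*Proof.* All asymptotics here are as $K\to\infty$. By (11), it suffices to follow marked neurons of the identity class. For these, at $\xi=Uz$ with $z\in\mathbb R^3$ and $\max_j|z_j|\le M$, we have $\Psi=U\psi(z)$, where

$$\psi(z)=\sigma(\Sigma-1)+2\sum_j\sigma(d_j),\qquad \Sigma=z_1+z_2+z_3,\qquad d_j=3z_j-\Sigma+c_j.$$

The imaginary parts of the gradient cancel in conjugate pairs. If $d_1$ is the only positive $d_j$, the gradient is $(4,-2,-2)$ or $(5,-1,-1)$. Subtracting its sign vector adds 1 to $\Sigma$ and $(-4,2,2)$ to $d$. The other two cases are permutations of this one.

At $z=0$ we have $d=(2,-2,-4)$. Put $z^1=(1,-1,-1)/\sqrt2$ and $z^{t+1}=z^t-\mathrm{sign}\nabla\psi(z^t)$. Direct calculation gives:

| Point | $d$ |
|---|---|
| $-z^1$ | $(2-2\sqrt2,\ -2+\sqrt2,\ -4+\sqrt2)$ |
| $z^1$ | $(2+2\sqrt2,\ -2-\sqrt2,\ -4-\sqrt2)$ |
| $z^2,z^5,\dots$ | $(-2+2\sqrt2,\ -\sqrt2,\ -2-\sqrt2)$ |
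| $z^3,z^6,\dots$ | $(-6+2\sqrt2,\ 2-\sqrt2,\ -\sqrt2)$ |
| $z^4,z^7,\dots$ | $(-4+2\sqrt2,\ -2-\sqrt2,\ 2-\sqrt2)$ |

All gates are off at $-z^1$. At $z^t$ we have $\Sigma=t-1-1/\sqrt2$, so $\psi(z^t)\ge\max\{1,t-3\}\ge t/4$. At $0$, at $-z^1$ and at $z^1,\dots,z^M$, every $\langle g,z\rangle+\beta^*(g)$ has modulus above $1/4$.

Call a neuron *good* if initially $\|\xi\|\le\sqrt U$. Since $U\ge\omega^{-1/4}$, the other neurons have mass $p=O(e^{-U/8})\le\omega^{10}$. Good unmarked neurons have all gates on or all gates off. Their gradient vanishes, so they never move.

We claim that a good marked neuron of the identity class satisfies

$$\xi/U=\begin{cases}z^t,&a=1\\-z^1,&a=-1\end{cases}\quad+\ O(U^{-1/2}+tp/\omega),\qquad 1\le t\le M.$$

This error is uniformly $o(1)$, so it changes no gate. At the first step, $\|\nabla_{\xi_j}\Psi\|_{L^2}^2=\omega(\partial_j\psi(0))^2+O(p)$. At later steps, by induction, it equals $\frac\omega2(\partial_j\psi(z^t))^2+O(p)$. The coordinate step lengths are therefore first $U/\sqrt2$ and then $U$, with relative error $O(p/\omega)$. This proves the claim.

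Initially $\mathbb E[a\Psi]=0$, by independence. The function $\Psi$ is $O(1)$-Lipschitz in $\xi$, and each step has $L^2$ norm $\sqrt6h$. So the neurons that are not good change $\mathbb E[a\Psi]$ by $O(th\sqrt p)=o(\omega Ut)$. The good ones change it by $\frac12\omega(1-p)U(\psi(z^t)+o(1))$. The bound follows from $\psi(z^t)\ge t/4$. ∎

### B.4 Choosing the target labels

**Lemma B.3.** *Fix a large $K$, any $N$, and a sufficiently small $\varrho$. For all small $\gamma>0$ there are target labels of size $o(\gamma)$ for which the infinite-width run (8) has these properties. The matrix $\mathbb E\Gamma\Gamma^\top$ is invertible before time $2N$. The target residual at time $2N$ is $\sqrt\gamma\,\chi$. As $\gamma\to0$, the law at time $2N$ tends to that of the reference run.*

*Proof.* Run (8) with the target residual at each time $t<2N$ replaced by a prescribed vector $\gamma r_t$. Let $F_t^\gamma(r)\in\mathbb R^{54}$ be the target output at time $t+1$. It depends only on $r_0,\dots,r_t$.

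In the reference run, the components of $(X,Y)$ are linearly independent. By Lemma B.1 and induction on $t$, this persists near $(\gamma,r)=(0,0)$, and the laws and outputs are jointly continuous there.

Put $r_{2N}=\chi/\sqrt\gamma$, so that $\gamma r_{2N}\to0$. The initial outputs are zero. Hence the prescribed run is the true run with target labels $\gamma r_0$, and ends with the required residual, provided that

$$F^\gamma_t(r)-\gamma r_0+\gamma r_{t+1}=0,\qquad 0\le t<2N. \tag{12}$$

We find solutions $(r_0,\dots,r_{2N-1})\to0$ by a degree argument.

*The diagonal derivatives.* Take $\gamma=0$ and $r_0=\dots=r_{t-1}=0$. The pair $(a\ell_t,I_g(t))$ is independent of $a$, so $\ell_t$ is uncorrelated with $I_g(t)$. The covariance of $Y$ is therefore $D_t^{-2}+O(\|r_t\|^2)$. Dominated convergence gives $F_t^0=Q_tr_t+o(\|r_t\|)$, where

$$(Q_t)_{g'g}=h\,(x_{g'}^\top D_tx_g)\,\mathrm{Cov}\big(I_{g'}(t+1),I_g(t)\big)$$

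is evaluated in the reference run.

In that run, $x_g^\top w(t)$ is a standard Gaussian plus an independent displacement. One step changes the displacement by $h$ in $L^2$, so the gate flips with probability at most $h$. The displacement is symmetric conditionally on the line event $|v^\top w(0)|>h$, which has probability at least $1-h$. Hence $|\mathbb EI_g(t)-\frac12|\le h$, and

$$\mathrm{Cov}\big(I_g(t+1),I_g(t)\big)\ge\tfrac14-h^2-h>0.$$

The reference run does not depend on $\varrho$. The control entries of $D_t$ are proportional to $1/\varrho$, and its other entries do not depend on $\varrho$. So $\varrho Q_t$ tends to a positive diagonal matrix as $\varrho\to0$. Fix $\varrho$ so that all $2N$ matrices $Q_t$ are invertible.

*The degree.* Consider the homotopy $\big(F_t^0(sr_0,\dots,sr_{t-1},r_t)\big)_t$ for $s\in[0,1]$. Looking at the first nonzero $r_t$ shows that its only zero near the origin is the origin. So on every small ball about the origin, $F^0$ has Brouwer degree $\prod_t\mathrm{sign}\det Q_t\ne0$. The left side of (12) tends uniformly to $F^0$ as $\gamma\to0$. It therefore has a zero in any such ball once $\gamma$ is small. ∎

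### B.5 Proof of Theorem 3.2

**Step 1: The run follows (10).** Fix a large $K$ and let $N\to\infty$, with $\varrho$ and the labels from Lemma B.3. Let $\gamma\to0$ so fast that $\gamma N\to0$, the target labels tend to zero, and the law at time $2N$ is within $o(1)$ of the reference law.

Continue (8) from *any* law within distance $\gamma$ of this law at time $2N$. Its target residual is $\sqrt\gamma(\chi+o(1))$. We show by induction over the next $M$ steps that, in the limit, the $\mathcal A$-coordinates keep oscillating, $\beta$ stays fixed, and $\xi$ follows (10).

Every coordinate moves by at most $h$ in $L^2$ per step. So the contribution of the control and tag coordinates to (9) changes by $o(1)$. The contribution of $\mathcal F$ to the driver preactivations is $O(\gamma N)=o(1)$.

By the symmetry (11), the limiting target output is

$$u_g=\chi(g)\,\mathbb E[a\Psi]/(54\sqrt3). \tag{13}$$

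The rescaled limiting $\xi$-block of $\Gamma$ is thus a positive multiple of $\nabla\Psi$ at the first step. By Lemma B.2, it is a negative multiple afterwards.

This block is orthogonal to the triangle blocks by (O). It is orthogonal to the line block because all 54 gates have the same probability and $\sum_g\chi(g)g=0$. Its second-moment matrix commutes with $\mathcal G$. The three complex coordinates are inequivalent irreducible real representations of $\mathcal G$, so that symmetric matrix is block diagonal and scalar on each of them.

Now apply Lemma B.1 to the $\mathcal A$-block, the $\xi$-block and the remaining coordinates. Use $(\kappa,\kappa')=(\sqrt\gamma,\sqrt\gamma/N+\gamma)$ at the first step and $(1,1/N+\gamma)$ afterwards. The limiting step in $\xi$ is exactly (10), which completes the induction.

**Step 2: The loss exceeds 1.** After $M$ steps, Lemma B.2 gives $\mathbb E[a\Psi]\ge U/10$, and $U\to\infty$ with $K$. By (13), the limiting loss exceeds 2 for large $K$.

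We can therefore fix $N$, $\varrho$ and $\gamma$ so that every law in the neighborhood of Step 1 leads to loss above 1 at time $t_*=2N+M$. By Section B.1, the width-$m$ empirical law at time $2N$ lies in that neighborhood with probability tending to one.

**Step 3: The hypotheses hold.** As $N\to\infty$ and $\gamma\to0$, the inputs converge to mutually orthogonal families: the triangles, the pair $\pm v$, and $\mathcal G/\sqrt3$. The pair has kernel $I/2$. Within each other family no two inputs are parallel, which makes its kernel positive definite (Du et al., 2018, Theorem 3.1). Thus $\lambda_0$ is bounded below by a positive absolute constant.

All labels are bounded by $B=h$. Put $\varepsilon=2n^2h^2/\lambda_0$, which is below 1 for large $K$. Then (2) gives $\eta=h/\alpha=h\sqrt m$, as used in (8).

The second term in (4) equals $Cn^5(mh^2+\frac12)/(\delta^3\lambda_0^4)$. Since $n^5h^2=O(1/K)$, a large $K$ makes (4) hold for all large $m$.

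Finally, $T=O(\sqrt{n/\delta})$ for $m\ge h^{-2}$, uniformly in $N$. So $t_*\ge T$ once $N$ is large. ∎
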